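\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Sharp Radius of Attraction for Complete Networks of Bistable Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a common model of epilepsy, each brain region has a stable rest state and a stable limit cycle, and a seizure starts when the network leaves the region of attraction of rest. For $n$ identical units with all-to-all additive coupling, Qin et al.\ found a ball inside this region. We study the largest such Euclidean ball. We first find the exact range of couplings for which rest is stable. For every nonnegative coupling in this range, every $n\ge2$, and all bistable parameters, we prove that a smallest perturbation from which the network does not recover can be chosen with $n-1$ units in the same state. The largest radius is therefore determined exactly by a planar system. For couplings of either sign we give a closed formula for the radius. With the unit parameters fixed, it is accurate to a factor $1+O(1/n)$, uniformly over the stable range, and it is exact near the positive stability threshold. We also obtain two-sided bounds for regular excitatory networks, and adapt a criterion for semilinear equations to forced heterogeneous networks.
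\end{abstract}

\section{INTRODUCTION}
An epileptic seizure may begin in one small region of the brain or in many regions at once. Bistable network models describe both events as an escape from the region of attraction of a resting state. In such a model, resilience can be measured by the size of the smallest perturbation from which the network does not recover. A Lyapunov function gives a lower bound on this size. A lower bound alone cannot tell whether a change of connectivity makes the network more fragile, or which perturbation is the most dangerous.

\textbf{Related work.} The unit considered here goes back to \cite{Kalitzin}. Noise-induced transitions in networks of such units are studied in \cite{Benjamin,Creaser}, and additive and diffusive coupling are compared in \cite{Lopes}. The closest work is that of Qin, El-Gazzar, Bassett, Pasqualetti, and van Gerven \cite{Qin}. They determine the regions of attraction of one unit and prove its local input-to-state stability. For a complete network, their Theorem~3 gives a ball in the region of attraction. This ball shrinks to a point as the coupling strength approaches the damping of a unit, and they leave open how conservative it is.

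Later work treats local input-to-state stability of two coupled units \cite{Kant}, stabilization of networks by feedback \cite{Liu}, and enlargement of the basin of one unit by pulses \cite{Zhao}. Largest inscribed balls have been computed for a class of phase oscillators on a ring \cite{Groisman}. We know of no such result for the network of \cite{Qin}.

We use several established ideas. These are comparison with cooperative systems \cite{Smith,Sootla}, monotonicity with respect to state-dependent cones \cite{Forni}, a potential-well argument in the spirit of \cite{Payne}, and the equal variable method for symmetric inequalities \cite{Cirtoaje}.

\textbf{Contribution.} Our main result, Theorem~\ref{main}, concerns the network of \cite{Qin}. It gives the exact stable range of couplings, which corrects the instability statement in \cite[Theorem~3]{Qin}. For nonnegative coupling, it reduces the largest ball exactly from dimension $2n$ to dimension two. For either sign, it gives the radius in closed form up to a factor $1+O(1/n)$. The main step is a comparison principle for the mean and the variance of the amplitudes, which do not satisfy closed equations.

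Two further results concern other networks. Theorem~\ref{regular} bounds the radius from both sides for regular excitatory networks, directed or not. Theorem~\ref{forced} allows heterogeneous units, arbitrary weights, and inputs. It adapts a known solvability criterion for superlinear equations \cite{Brezis,Kalton,GV}.

\textbf{Notation:} For $z\in\mathbb C^n$, $\|z\|$ is the Euclidean norm and $|z|$ is the vector of moduli. Inequalities between vectors or matrices are entrywise, and $\one$ is the vector of ones. We write $\varphi[\xi_1,\xi_2,\xi_3]$ for the second divided difference of a polynomial $\varphi$. Throughout, $n\ge2$ and $m\coloneqq n-1$.

\section{Problem Formulation}
In complex notation, the network is
\begin{equation}\label{net}
\dot z_k=\big(\sigma+i\omega+g(|z_k|^2)\big)z_k+\sum_{j=1}^n w_{kj}z_j ,
\end{equation}
where $g(\eta)\coloneqq2ab\eta-b\eta^2$ with $a,b>0$, and $W=[w_{kj}]$ is real with zero diagonal. We always assume the bistable regime $-a^2b<\sigma<0$. The complete network of \cite{Qin} has
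\begin{equation}\label{complete}
w_{kj}=C/n\quad\text{for all } j\ne k .
\end{equation}

The function $g$ is increasing on $[0,a]$, with inverse
\[
\psi(\delta)\coloneqq a-\sqrt{a^2-\delta/b},\qquad 0\le\delta\le a^2b .
\]
Put $\gamma\coloneqq\sqrt{a^2+\sigma/b}$ and $\nu\coloneqq\psi(|\sigma|)=a-\gamma$. An isolated unit returns to rest if and only if $|z_k|^2<\nu$ \cite[Theorem~1]{Qin}.

With $F(\xi)\coloneqq(\sigma+g(\xi^2))\xi$, define the \emph{amplitude system}
\begin{equation}\label{amp}
\dot r_k=F(r_k)+\sum_{j=1}^n|w_{kj}|r_j,\qquad r\ge0 .
\end{equation}
The quintic terms keep all forward solutions of \eqref{net} and \eqref{amp} bounded. System \eqref{amp} is cooperative, that is, its Jacobian is nonnegative off the diagonal. We use two standard facts about smooth cooperative systems on $\R^n$ \cite[Ch.~3]{Smith}. A subsolution that starts below a supersolution stays below it. In the autonomous case, a solution with $\dot r(t_0)\ge0$ is nondecreasing for $t\ge t_0$, and one with $\dot r(t_0)\le0$ is nonincreasing.

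\begin{lemma}\label{comparison}
Let $z$ solve \eqref{net} and let $r$ solve \eqref{amp}.\\
(i) If $|z(0)|\le r(0)$, then $|z(t)|\le r(t)$ for all $t\ge0$. If $W\ge0$, then $e^{i\omega t}r(t)$ solves \eqref{net}.\\
(ii) If $r_k(t_0)^2\ge\nu$, then $r_k(t)^2\ge\nu$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
The function $|z|$ is locally Lipschitz and, by the triangle inequality, is a subsolution of \eqref{amp} almost everywhere. The second claim in (i) follows by substitution. For (ii), use $\dot r_k\ge F(r_k)$ and $F(\sqrt\nu)=0$.
\end{proof}

Dividing $z$ by $\sqrt a$ and multiplying time by $a^2b$ reduces \eqref{net} to the \emph{normalized case}
\begin{equation}\label{normal}
a=b=1,\qquad F(\xi)=-s\xi+2\xi^3-\xi^5,
\end{equation}
where $s=|\sigma|\in(0,1)$. This change divides $\sigma$, $\omega$, and $W$ by $a^2b$, and $\gamma$ by $a$. We state Theorems~\ref{main} and~\ref{regular} for general $a,b$ and prove them in the normalized case.

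\section{Complete Networks of Bistable Oscillators}
\subsection{Radius of attraction}
\begin{definition}
The region of attraction $\CA$ is the set of initial states from which the solution of \eqref{net} tends to $0$. The \emph{radius of attraction} is
$R\coloneqq\inf\{\|z\|\colon z\notin\CA\}$.
\end{definition}

Thus $\{\|z\|<R\}$ is the largest open ball about the origin contained in $\CA$.

For $C\ge0$ and $c=C/n$, the vector $e^{i\omega t}(x,y,\dots,y)$ with real $x,y$ solves \eqref{net}--\eqref{complete} if and only if
\begin{equation}\label{planar}
\begin{aligned}
\dot x&=f_1(x,y)\coloneqq F(x)+cmy,\\
\dot y&=f_2(x,y)\coloneqq F(y)+cx+c(m-1)y .
\end{aligned}
\end{equation}
Let $\CP$ be the region of attraction of $(0,0)$ for this planar cooperative system.

\begin{theorem}[Radius of Attraction]\label{main}
For the network \eqref{net}--\eqref{complete}, let
$\delta\coloneqq|\sigma|-\max\{mC/n,\,-C/n\}$.

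\noindent(i) The origin is asymptotically stable if $\delta>0$, that is, if
\[
-n|\sigma|<C<\frac{n}{n-1}|\sigma| ,
\]
and then $R^2\ge\psi(\delta)$. For every other $C$ it is unstable.

\noindent(ii) If $\delta>0$ and $C\ge0$, then
\begin{equation}\label{exact}
R^2=\min\{x^2+my^2\colon x\ge y\ge0,\ (x,y)\notin\CP\}.
\end{equation}

\noindent(iii) If $\delta>0$ and $C\ge0$, then, with $\nu_n\coloneqq\psi\big(\frac{n\gamma|\sigma|}{n\gamma+a}\big)$,
\[
\min\{n\psi(\delta),\nu_n\}\le R^2\le\min\{n\psi(\delta),\nu\}.
\]
In particular, $R^2=n\psi(\delta)$ whenever $n\psi(\delta)\le\nu_n$.

\noindent(iv) Let $\delta>0$. Put $\rho\coloneqq\min\{n\psi(\delta),\nu\}$ if $C\ge0$, and $\rho\coloneqq\psi(\delta)$ if $C<0$. Then
\[
\Big|\ln\frac{R^2}{\rho}\Big|\le\frac{2a^2}{(n-1)\gamma^2}.
\]
\end{theorem}

The proof is in the Appendix. For $b=1$, Theorem~3 of \cite{Qin} gives the squared radius $\psi(|\sigma|-|C|)$ when $|C|<|\sigma|$. (For other $b$, rescaling time shows that $|C|$ should be read as $|C|/b$ in the formulas there, which gives the same expression.) Since $\delta>|\sigma|-|C|$ for $C\ne0$, part (i) already gives a larger ball. That theorem also asserts instability whenever $|C|>|\sigma|$. By part (i), the stable range extends slightly further for positive $C$, and $n$ times further for negative $C$.

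As an example, take $a=b=1$, $\sigma=-0.2$, and $n=64$. At $C=0.19$, the squared radius in \cite{Qin} is about $0.0050$, whereas part (iii) gives $0.1036\le R^2\le0.1056$. At $C=0.202$ the origin is still stable, and $R^2=64\,\psi(\delta)\approx0.0370$.

The two terms of $\rho$ for $C\ge0$ describe two kinds of onset. The value $\nu$ is the squared size of a perturbation that takes one unit to its own separatrix. The value $n\psi(\delta)$ is that of a perturbation that takes all units to the unstable synchronous cycle. The second is smaller only when $\delta=O(1/n)$. For fixed $C<|\sigma|$, part (iv) gives $R^2\to\nu$ as $n\to\infty$. Hence, in large networks, the true ball does not shrink with $|C|$ as the earlier estimate does.

For $C\ge0$ the shrinkage does occur in the maximum norm. Comparison with synchronous solutions shows that the largest set $\{\max_k|z_k|^2<\eta\}$ contained in $\CA$ has $\eta=\psi(\delta)$.

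\subsection{Concentrating a perturbation}
For $r\ge0$, let $S\coloneqq\sum_kr_k$, $N\coloneqq\|r\|^2$, and $D\coloneqq N-S^2/n$. Define $r^\sharp\coloneqq(x,y,\dots,y)$ by
\[
x=\frac Sn+\sqrt{\frac{mD}{n}},\qquad y=\frac Sn-\sqrt{\frac{D}{mn}} .
\]
This vector has the same $S$ and $N$ as $r$. Since $S^2\ge N$,
\begin{equation}\label{Drange}
0\le y\le x,\qquad D=\frac mn(x-y)^2\le\frac mnN .
\end{equation}

Let $K$ be the compact set of vectors $v_1\ge\dots\ge v_n\ge0$ with these values of $S$ and $N$. Every $v\in K$ satisfies
\begin{equation}\label{moments}
\sum_k(v_k-y)=x-y,\quad\sum_k(v_k-y)^2=(x-y)^2 .
\end{equation}
The second identity gives $v_1\le x$, and then the first gives $v_2\ge y$. The two identities cannot both hold if all $v_k>y$. Therefore
\begin{equation}\label{order}
v_n\le y\le v_2\le v_1\le x .
\end{equation}
Finally, set $J(x,y)\coloneqq x^2+\frac43y(x+y)$.

\begin{lemma}\label{extremal}
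In the normalized case, the inequality
\begin{equation}\label{LF}
\sum_kL(r_k)F(r_k)\le L(x)F(x)+mL(y)F(y)
\end{equation}
holds in each of the following cases:\\
(i) $N\le1$ and $L(\xi)=\xi$;\\
(ii) $J(x,y)\le1$ and $L(\xi)=\xi-y$;\\
(iii) $J(x,y)\le1$ and $L(\xi)=1-xy+(x+y)\xi$.
\end{lemma}

\begin{proof}
For $n=2$, $r^\sharp$ is a permutation of $r$. Let $n\ge3$ and $\varphi=LF$. We first show, by the method of \cite{Cirtoaje}, that it suffices to prove
\begin{equation}\label{dd}
\varphi'[v_1,v_2,v_n]\ge0\quad\text{for all }v\in K .
\end{equation}

Adding $\varepsilon\xi^3$ to $\varphi$, and letting $\varepsilon\downarrow0$ at the end, we may assume that \eqref{dd} is strict. Let $v$ maximize $\sum_k\varphi(v_k)$ on $K$, and suppose that $v_2>v_n$. For small $\tau>0$, the equation
\[
(\xi-v_1)(\xi-v_2)(\xi-v_n)=\tau
\]
has three distinct positive roots $\xi_j(\tau)$, which tend to $v_1,v_2,v_n$ as $\tau\downarrow0$. Their sum and their sum of squares do not depend on $\tau$. Moreover,
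\[
\frac{d}{d\tau}\sum_j\varphi(\xi_j)=\sum_j\frac{\varphi'(\xi_j)}{\prod_{l\ne j}(\xi_j-\xi_l)}=\varphi'[\xi_1,\xi_2,\xi_3],
\]
which is positive for small $\tau$. This contradicts maximality. Hence $v_2=v_n$, so $v=r^\sharp$, and \eqref{LF} follows.

We now check \eqref{dd}. Let $\Sigma=v_1+v_2+v_n$ and $P=v_1^2+v_2^2+v_n^2$. The second divided differences of $\xi^2,\xi^3,\xi^4,\xi^5$ at these points are $1$, $\Sigma$, $(\Sigma^2+P)/2$, and $\Sigma P+v_1v_2v_n$. For $L(\xi)=\alpha+q\xi$, the left side of \eqref{dd} is therefore $\alpha\Delta_0+q\Delta_1$, where
\[
\Delta_0=6-\tfrac52(\Sigma^2+P),\quad \Delta_1=\Sigma(8-6P)-6v_1v_2v_n .
\]
The AM--GM inequality gives $v_1v_2v_n\le\Sigma P/9$, so
\begin{equation}\label{Delta1}
\Delta_1\ge\Sigma\big(8-\tfrac{20}3P\big)\ge0\quad\text{if }P\le1 .
\end{equation}
This proves case (i).

Assume $J(x,y)\le1$. By \eqref{moments} and the triangle inequality, $\|(v_1,v_2)\|\le\sqrt2\,y+x-y$. With $v_n\le y\le x$, this yields
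\begin{equation}\label{triple}
\begin{gathered}
P\le x^2+xy+y^2\le1-\tfrac13y(x+y),\\
\Sigma\le3y+\sqrt2(x-y)\le\tfrac32(x+y).
\end{gathered}
\end{equation}
In case (ii), we use $\Sigma\ge2y$, $\Sigma^2\ge P$, and \eqref{Delta1}:
\[
\Delta_1-y\Delta_0\ge2y\big(8-\tfrac{20}3P\big)-y(6-5P)\ge0 .
\]

In case (iii), $q=x+y$. From \eqref{triple} we have $q\ge\frac23\Sigma$ and $qy\le3(1-P)$. Also $v_1v_2v_n\le yP/2$. Hence
\[
\Delta_0+q\Delta_1\ge\Sigma^2\big(\tfrac{17}6-4P\big)+6-\tfrac{23}2P+9P^2 .
\]
The right side is affine in $\Sigma^2$, and $0\le\Sigma^2\le3P\le3$. At $\Sigma^2=0$ it is positive, because its discriminant in $P$ is negative. At $\Sigma^2=3$ it equals $(1-P)(\frac{29}2-9P)\ge0$. Thus $\Delta_0+q\Delta_1\ge0$. Since also $\Delta_1\ge0$ and $\alpha=1-xy\in[0,1]$, we get $\alpha\Delta_0+q\Delta_1\ge0$.
\end{proof}

\section{Beyond Complete Networks}
\subsection{Regular networks}
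Suppose that $W\ge0$ and that all its row and column sums equal $\lambda_1$. Define
\[
\lambda_2\coloneqq\max_{\|v\|=1,\ \one^\top v=0}v^\top Wv,\qquad \Lambda\coloneqq\frac{\lambda_1+m\lambda_2}{n},
\]
where $v\in\R^n$. The symmetric part of $W$ has trace zero and largest eigenvalue $\lambda_1$, so $0\le\Lambda\le\lambda_1$.

\begin{theorem}[Regular Networks]\label{regular}
For such a network, let $\delta\coloneqq|\sigma|-\lambda_1>0$. Then $R^2\le\min\{n\psi(\delta),\nu\}$ and
\begin{equation}\label{lower}
R^2\ge\min\Big\{n\psi(\delta),\ \psi\Big(\frac{n\gamma(|\sigma|-\Lambda)}{n\gamma+a}\Big)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The vector $\sqrt{\psi(\delta)}\,\one$ is an equilibrium of \eqref{amp}. By Lemma~\ref{comparison}, neither it nor $(\sqrt\nu,0,\dots,0)$ belongs to $\CA$. This proves the upper bound.

For the lower bound, assume \eqref{normal} and let $Q(r)\coloneqq r^\top\dot r=\frac12\dot N$ along \eqref{amp}. Take $r\ge0$ with $0<N\le\nu$. Write $r^\sharp=(x,y,\dots,y)$, $X=x^2$, $Y=y^2$, and $H(\eta)=\eta g(\eta)$. Direct expansion gives
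\begin{multline*}
H(X)+mH(Y)=nH(N/n)\\+\tfrac mn(X-Y)^2(2-X-Y-N/n).
\end{multline*}
By Lemma~\ref{extremal}(i) and \eqref{Drange},
\[
\sum_kr_kF(r_k)\le N\big(g(N/n)-s\big)+D(x+y)^2(2-X).
\]

Let $\kappa\coloneqq(1+\gamma)/(2\gamma)$. The Cauchy--Schwarz inequality gives
\[
(x+y)^2\le(1+\kappa/m)\big(X+(N-X)/\kappa\big).
\]
Since $X\le N\le1-\gamma$, we have $2-X\le\kappa(2-N-X)$. Also $g(X)+(N-X)(2-N-X)=g(N)$. It follows that
\[
(x+y)^2(2-X)\le(1+\kappa/m)\,g(N).
\]
Splitting $r$ along $\one$ and its orthogonal complement gives $r^\top Wr\le\lambda_1(N-D)+\lambda_2D$. Therefore
\[
Q\le N\big(g(\tfrac Nn)-\delta\big)+D\big((1+\tfrac\kappa m)g(N)-\lambda_1+\lambda_2\big).
\]

The right side is affine in $D\in[0,mN/n]$. At $D=0$ it is negative if $N<n\psi(\delta)$. At $D=mN/n$, we use
\[
g(N/n)\le\frac{2N}{n}\le\frac{2g(N)}{n(1+\gamma)}\le\frac{\kappa g(N)}{n}
\]
and $m+2\kappa=n+1/\gamma$ to bound it by
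\[
N\Big(\big(1+\tfrac1{n\gamma}\big)g(N)-s+\Lambda\Big).
\]
Thus $Q<0$ whenever $N$ is positive and smaller than the right side of \eqref{lower}, which is at most $\nu$. Solutions of \eqref{amp} in this ball tend to $0$, and Lemma~\ref{comparison}(i) completes the proof.
\end{proof}

For fixed unit parameters, the ratio of the two bounds tends to one as $n\to\infty$ and $\Lambda\to0$, uniformly in $\delta$. The formula $\min\{n\psi(\delta),\nu\}$ is thus asymptotically correct for all such families of networks.

\subsection{Forced heterogeneous networks}
Now give each unit its own bistable parameters $a_k,b_k,\sigma_k$ and frequency $\omega_k$, and define $g_k,\gamma_k,\nu_k$ accordingly. For a continuous input $u$ and any real $W$ with zero diagonal, consider
\begin{equation}\label{hetero}
\dot z_k=\big(\sigma_k+i\omega_k+g_k(|z_k|^2)\big)z_k+\sum_jw_{kj}z_j+u_k .
\end{equation}
Let $r^0\ge0$ and a continuous $d(t)\ge0$ be bounds for $|z(0)|$ and $|u(t)|$. Lemma~\ref{comparison} holds with the same proof once the unit parameters and the input $d$ are inserted in \eqref{amp}. Its claim about $e^{i\omega t}r$ now requires $\omega_k=\omega$ for all $k$ and $u=e^{i\omega t}d$.

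Put $A\coloneqq\operatorname{diag}(\sigma_k)+[|w_{kj}|]$ and $\beta_k\coloneqq2a_kb_k$. Define the linear response $h$ and its first correction $\chi$ by the linear equations
\begin{align*}
\dot h&=Ah+d,& h(0)&=r^0,\\
\dot\chi_k&=(A\chi)_k+\beta_kh_k^3,& \chi(0)&=0 .
\end{align*}
Let $\Theta\in[0,\infty]$ be the infimum of all $\vartheta\ge0$ such that $\chi(t)\le\vartheta h(t)$ for all $t\ge0$. Let $\theta\coloneqq\max_ka_k/(a_k+\gamma_k)<1$.

The use of the ratio $\chi/h$, with thresholds $4/27$ and $1/2$ for a purely cubic term, comes from the theory of superlinear equations \cite{Brezis,Kalton,GV}. We give a direct proof for \eqref{hetero}.

\begin{theorem}[Forced Networks]\label{forced}
(i) If $\Theta\le4/27$, then every solution of \eqref{hetero} with $|z(0)|\le r^0$ and $|u|\le d$ satisfies $|z_k(t)|\le\frac32h_k(t)$ and $|z_k(t)|^2<\nu_k$ for all $k$ and all $t\ge0$.\\
(ii) Suppose that $\Theta>\theta$, $W\ge0$, and $\omega_k=\omega$ for all $k$. For $z(0)=r^0$ and $u=e^{i\omega t}d$, some unit satisfies $|z_k(t)|^2\ge\nu_k$ for all large $t$.
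\end{theorem}

\begin{proof}
\textbf{Case (i):} The function $\bar r=h+\frac{27}8\chi$ satisfies $\bar r\le\frac32h$. Hence
$\dot{\bar r}_k\ge(A\bar r)_k+d_k+\beta_k\bar r_k^3$.
Since $g_k(\eta)\le\beta_k\eta$, it is a supersolution of the amplitude system, so $|z|\le\bar r$. Moreover, $\dot{\bar r}_k\ge\sigma_k\bar r_k+\beta_k\bar r_k^3$, and $\bar r_k$ does not blow up in finite time. This forces $\bar r_k^2\le|\sigma_k|/\beta_k<\nu_k$.

\textbf{Case (ii):} Suppose the claim fails. By Lemma~\ref{comparison}, the amplitude solution has $r_k^2<\nu_k$ for all $k$ and $t$. On this range $g_k(\eta)\ge\beta_k\eta/(2\theta)$, so
\[
\dot r_k\ge(Ar)_k+d_k+\beta_kr_k^3/(2\theta).
\]
Assume first that all entries of $r^0$ are positive. On the open positive quadrant, $\Phi(\xi,\zeta)=\xi-\xi^3/\zeta^2$ is concave and homogeneous of degree one. Thus
$\nabla\Phi(h_k,r_k)\cdot(\xi,\zeta)\ge\Phi(\xi,\zeta)$,
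with equality at $(h_k,r_k)$. Apply this at the points $(h_j,r_j)$ and at $(1,1)$. The functions $\phi_k=\Phi(h_k,r_k)$ then satisfy
\[
\dot\phi_k\ge(A\phi)_k+\beta_kh_k^3/\theta,\qquad\phi(0)=0 .
\]
Hence $\chi\le\theta\phi\le\theta h$. For general $r^0$, apply this argument to $r^0+\varepsilon\one$ on a fixed bounded time interval, where $r_k^2<\nu_k$ persists for small $\varepsilon$, and let $\varepsilon\downarrow0$. We obtain $\Theta\le\theta$, a contradiction.
\end{proof}

If $A$ is Hurwitz, part (i) is a local input-to-state stability estimate with exponential decay and linear gain. The quantity $\Theta$ is homogeneous of degree two in $(r^0,d)$. Consider an excitatory network with a common frequency and a pair $(r^0,d)$ that fails the test in (i). After multiplication by $\sqrt{27\theta/4}<2.6$, this pair drives some unit permanently to or beyond its separatrix when the phases are aligned. The bound $2.6$ does not depend on the network.

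\section{Concluding Remarks}
For complete networks with nonnegative coupling, a smallest perturbation outside the region of attraction consists of one unit on a uniform background, with the synchronous state as a limiting case. Up to a factor $1+O(1/n)$, its size is that of the smaller of a purely focal and a purely synchronous perturbation. In this model and in the Euclidean norm, weakening the coupling of a large network therefore adds little resilience unless the network is close to linear instability.

For negative coupling we have determined the radius only up to the factor in Theorem~\ref{main}(iv). Whether an exact planar reduction holds there remains open. We also do not describe the full, phase-dependent boundary of $\CA$.

\appendix

\noindent\textit{Proof of Theorem~\ref{main}:} We assume \eqref{normal} and treat part (ii) last.

\textbf{Case (i):} The eigenvalues of the symmetric matrix $W$ are $mC/n$ and $-C/n$. For $\|z\|\le1$, it follows that
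\[
\tfrac12\tfrac{d}{dt}\|z\|^2\le\big(g(\|z\|^2)-\delta\big)\|z\|^2 .
\]
If $\delta>0$, this gives asymptotic stability and $R^2\ge\psi(\delta)$. If $\delta\le0$, restrict to $z=e^{i\omega t}\xi\one$ when $C>0$, and to $z=e^{i\omega t}(\xi,-\xi,0,\dots,0)$ when $C<0$. In both cases $\dot\xi=\xi(g(\xi^2)-\delta)>0$ for $0<\xi\le1$, so the origin is unstable.

\textbf{Case (iii):} Apply Theorem~\ref{regular} with $\lambda_1=mC/n$ and $\lambda_2=-C/n$, for which $\Lambda=0$.

\textbf{Case (iv):} Let $\kappa=(1+\gamma)/(2\gamma)\le1/\gamma$. For $0<\eta\le\nu$ we have $g(\eta)/(\eta g'(\eta))\le\kappa$. Hence
\begin{equation}\label{elastic}
\frac{\psi(\delta_2)}{\psi(\delta_1)}\le\Big(\frac{\delta_2}{\delta_1}\Big)^{\kappa},\qquad0<\delta_1\le\delta_2\le s .
\end{equation}
For $C\ge0$, part (iii) and \eqref{elastic} give $0\le\ln(\rho/R^2)\le\kappa/(n\gamma)$, which suffices.

For $C<0$, put $c=|C|/n$, so that $\delta=s-c$. Solutions of the form $e^{i\omega t}(x,-y,\dots,-y)$ obey the cooperative system
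\[
\dot x=F(x)+cmy,\qquad\dot y=F(y)+cx-c(m-1)y .
\]
Let $\tau=c/(\delta+cm)\le1/m$, and note that $(1+\tau)\delta=s-cm\tau$. At the point $x=\sqrt{\psi((1+\tau)\delta)}$, $y=\tau x$, we have $\dot x=0$ and $\dot y=yg(y^2)\ge0$. The solution through this point is nondecreasing, so it does not tend to zero. By (i) and \eqref{elastic},
\[
\psi(\delta)\le R^2\le(1+m\tau^2)x^2\le(1+1/m)^{1+\kappa}\psi(\delta).
\]
Since $1+\kappa\le2/\gamma^2$, part (iv) follows.

\textbf{Case (ii):} The inequality ``$\le$'' in \eqref{exact} is clear. As $\CA$ is open, there is $z\notin\CA$ with $\|z\|=R$. By Lemma~\ref{comparison}, $r=|z|$ is also outside $\CA$. It suffices to show that $r^\sharp\notin\CA$. This is immediate for $n=2$, so let $m\ge2$. With $c=C/n$, we then have $cm<s<1$ and $c<1/2$.

Along \eqref{amp},
\[
Q(r)=r^\top\dot r=\sum_kr_kF(r_k)+c(S^2-N).
\]
We have $Q(r)\ge0$, since otherwise the solution from $r$ would enter the open ball of radius $R$. Also $0<R^2\le\nu<1$, so Lemma~\ref{extremal}(i) gives $Q(r^\sharp)\ge0$.

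Suppose that $r^\sharp\in\CA$, and let $(x(t),y(t))$ be the corresponding solution of \eqref{planar}. It tends to zero and satisfies $0\le y\le x<1$ by Lemma~\ref{comparison}(ii). By cooperativity,
\begin{equation}\label{never}
\text{at no time are both }\dot x\ge0\text{ and }\dot y\ge0 .
\end{equation}
We write $X=x^2$ and $Y=y^2$. We show in four steps that $r\in\CA$, which is a contradiction.

\emph{Step 1: $\dot x(0)<0<\dot y(0)$.} Let $E(\eta)=\eta^2-\frac23\eta^3$. The Jacobian of \eqref{amp} is symmetric, and $\xi F'(\xi)-F(\xi)=4\xi^3-4\xi^5$. Along the planar solution, $Q=x\dot x+my\dot y$ therefore satisfies
\begin{equation}\label{virial}
\dot Q=2(\dot x^2+m\dot y^2)+\tfrac d{dt}\big(E(X)+mE(Y)\big).
\end{equation}
The function $E$ is increasing on $[0,1]$, and
\begin{equation}\label{Eprime}
E'(X)-E'(Y)=2(X-Y)(1-X-Y).
\end{equation}

Suppose that $\dot y(0)<0$. Then $\dot x(0)\ge0$, because $Q(0)\ge0$. The last term in \eqref{virial} equals $(E'(X)-E'(Y))\dot X+2E'(Y)Q$. It is nonnegative at $t=0$, where $X+Y\le R^2<1$. Thus $\dot Q(0)>0$, and both $Q>0$ and $\dot y<0$ hold for small $t>0$.

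Let $t_1>0$ be the first time at which one of these two inequalities fails. It is finite because the solution tends to zero. Use subscripts $0$ and $1$ for values at times $0$ and $t_1$. Then $Y_1\le Y_0$ and $R^2-mY_1\le X_1<1$. Consequently,
\begin{align*}
E(X_1)+mE(Y_1)&\ge E(R^2-mY_1)+mE(Y_1)\\
&\ge E(X_0)+mE(Y_0).
\end{align*}
The second inequality holds because, by \eqref{Eprime}, $Y\mapsto E(R^2-mY)+mE(Y)$ is nonincreasing on $[0,Y_0]$. Integrating \eqref{virial} now gives $Q(t_1)>0$. Hence $\dot y(t_1)=0$ and $\dot x(t_1)>0$, contrary to \eqref{never}.

We conclude that $\dot y(0)\ge0$. Then \eqref{never} gives $\dot x(0)<0$, and $Q(0)\ge0$ gives $\dot y(0)>0$. In particular $x(0)>y(0)$, and so $x>y$ at all times by uniqueness.

\emph{Step 2: $J(x(t),y(t))<1$ for all $t\ge0$.} Consider a time at which $\dot x\le0\le\dot y$. Since $m\ge2$ and $x>y$,
\[
cmy\le x\big(s-g(X)\big),\qquad y\big(s-g(Y)\big)\le\tfrac12cm(x+y).
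\]
Hence $2Y(s-g(Y))\le x(x+y)(s-g(X))$. We have $s-g(\eta)=(1-\eta)^2-(1-s)$ and $2Y<x(x+y)$, so
\[
2Y(1-Y)^2<x(x+y)(1-X)^2 .
\]
Using $8x(x+y)\le(3x+y)^2$ and taking square roots gives
\[
4y(1-Y)<(3x+y)(1-X).
\]
Equivalently, $4y(X-Y)<3(x-y)(1-X)$. Dividing by $3(x-y)$ gives $J<1$.

Let $t_2$ be the first time at which $\dot x<0<\dot y$ fails. It is finite because $y\to0$. We have shown that $J<1$ on $[0,t_2]$. By \eqref{never}, $\dot y(t_2)=0$ and $\dot x(t_2)<0$. Both coordinates are therefore nonincreasing after $t_2$, and so is $J$.

\emph{Step 3: a second cooperative structure.} Let $Z(\xi)=\xi+\xi^3/3$, and introduce the coordinates
\[
p=(p_1,p_2)=\big(Z(x),\ Z(x)+mZ(y)\big).
\]
This is a diffeomorphism of $\R^2$. It maps $\{0\le y\le x\le1\}$ onto the triangle
\[
\CT=\{p\colon0\le p_1\le\tfrac43,\ p_1\le p_2\le np_1\},
\]
which is convex and closed under entrywise minima. We have
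\[
\partial_{p_1}=\frac{\partial_x}{1+X}-\frac{\partial_y}{m(1+Y)},\qquad\partial_{p_2}=\frac{\partial_y}{m(1+Y)} .
\]
Put $\Pi=(1+X)(1+Y)$ and $T=X+Y$. On $\CT$, we have $\partial_{p_2}J\ge0$. Since $m\ge2$ and $x\le1$, we also have
\begin{align*}
\tfrac32\Pi\,\partial_{p_1}J&\ge(3x+2y)(1+Y)-(x+2y)(1+X)\\
&\ge x(x-y)^2\ge0 .
\end{align*}
Thus $J$ is order preserving on $\CT$. Let $\CU=\{p\in\CT\colon J\le1\}$. Any point of $\CT$ that lies below a point of $\CU$ belongs to $\CU$.

Write \eqref{planar} as $\dot p=\CF(p)$, where
\[
\CF_1=(1+X)f_1,\qquad\CF_2=(1+X)f_1+m(1+Y)f_2 .
\]
We claim that $\CF$ is cooperative on $\CU$. Clearly $\partial_{p_2}\CF_1\ge0$. With $G(\xi)=F(\xi)-c\xi$, we have $f_1=G(x)+c(x+my)$ and $f_2=G(y)+c(x+my)$. Therefore
\begin{multline*}
\partial_{p_1}\CF_2=\frac{2xf_1}{1+X}-\frac{2yf_2}{1+Y}+G'(x)-G'(y)\\
-c\big(1+X+m(1+Y)\big)\frac{X-Y}{\Pi}.
\end{multline*}
We substitute the identities
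\begin{gather*}
G'(x)-G'(y)=(X-Y)(6-5T),\\
\frac{\xi G(\xi)}{1+\xi^2}=3\xi^2-\xi^4-(3+s+c)\frac{\xi^2}{1+\xi^2},\\
\frac{x}{1+X}-\frac{y}{1+Y}=\frac{(x-y)(1-xy)}{\Pi}.
\end{gather*}
For $x>0$, they give $\partial_{p_1}\CF_2=(X-Y)M/\Pi$, where
\begin{multline*}
M=(12-7T)\Pi-6-2s-c(3+X)\\-cm(1+Y)+2c(1-xy)\frac{x+my}{x+y}.
\end{multline*}
At the origin the derivative vanishes. On $\CU$ we have $T\le J\le1$, and
\[
(1-xy)\frac{x+my}{x+y}\ge1+\frac{y(1-X-2xy)}{x+y}\ge1-2Y .
\]
Using $s\le1$, $cm\le1$, $c\le\frac12$, and $\Pi=1+T+XY$, we find
\begin{align*}
M&\ge(12-7T)\Pi-\tfrac{19}2-\tfrac12X-3Y\\
&\ge(1-T)\big(\tfrac52+7T\big)+\tfrac52Y(2X-1).
\end{align*}
Since $2X\ge T$ and $Y\le1$, the last term is at least $-\frac52(1-T)$. So $M\ge0$, and the claim is proved.

\emph{Step 4: comparison of the moments.} Let $r(t)$ be the solution of \eqref{amp} from $r$. Write $r(t)^\sharp=(\tilde x,\tilde y,\dots,\tilde y)$, and let $\tilde p(t)$ be the image of $(\tilde x,\tilde y)$ in the new coordinates. Let $p(t)$ be the image of the planar solution, so that $\tilde p(0)=p(0)$. By Step~1, $r$ is not a multiple of $\one$, and by uniqueness neither is $r(t)$. Thus $\tilde x>\tilde y$, and both functions are smooth.

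Differentiating the two moment identities that define $r(t)^\sharp$ shows that, at each time and for every affine $L$,
\[
L(\tilde x)\dot{\tilde x}+mL(\tilde y)\dot{\tilde y}=\sum_kL(r_k)\big(F(r_k)+c(S-r_k)\big).
\]
The sum $\sum_kL(r_k)(S-r_k)$ depends on $r(t)$ only through $S$ and $N$. Suppose that $J(\tilde x,\tilde y)\le1$, and take the functions $L$ of Lemma~\ref{extremal}(ii) and (iii). Their values at $\tilde x$ and $\tilde y$ are $(\tilde x-\tilde y,0)$ and $(1+\tilde x^2,1+\tilde y^2)$, respectively. The lemma therefore gives
\begin{equation}\label{sub}
\dot{\tilde p}\le\CF(\tilde p)\quad\text{whenever }\tilde p\in\CU .
\end{equation}

Let $t_3\in(0,\infty]$ be the first time at which $J(\tilde x,\tilde y)=1$. Up to that time, $p$, $\tilde p$, and their entrywise minimum $\hat p$ lie in $\CU$. So does the segment from $\hat p$ to $p$. If $\tilde p_j>p_j$, then $\hat p_j=p_j$, and Step~3 gives $\CF_j(\hat p)\le\CF_j(p)$. By \eqref{sub},
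\[
\dot{\tilde p}_j-\dot p_j\le\CF_j(\tilde p)-\CF_j(\hat p)\le B\sum_{l=1}^2(\tilde p_l-p_l)^+,
\]
where $B$ is a Lipschitz constant of $\CF$ on $\CT$. Gr\"onwall's inequality, applied to $\sum_l(\tilde p_l-p_l)^+$, yields $\tilde p\le p$ up to time $t_3$.

If $t_3$ were finite, Steps~2 and~3 would give $J(\tilde x,\tilde y)\le J(x,y)<1$ at $t_3$, which is impossible. Hence $\tilde p\le p$ at all times. By \eqref{order},
\[
\max_kr_k(t)\le\tilde x(t)\le x(t)\to0 .
\]
Thus $r\in\CA$. This contradiction shows that $r^\sharp\notin\CA$, and proves \eqref{exact}. \hfill$\square$

\end{document}
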